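\documentclass{eptcs}

\usepackage{amsmath}
\usepackage{amsthm, amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\val}[1]{[\![#1]\!]}

\begin{document}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Synthesis Problem for Forbidden Patterns\\ and its Degrees of Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{The Synthesis Problem for Forbidden Patterns}
\def\authorrunning{}

\maketitle

\begin{abstract}
We study the problem of deciding, for a finite term rewriting system, whether
there is a finite set of forbidden patterns under which rewriting terminates and
has no new normal forms. We show that this synthesis problem is undecidable,
more precisely $\Sigma^0_1$-complete, already for ground systems, where
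termination, weak normalization and confluence are all decidable. For arbitrary
systems it is $\Sigma^0_3$-complete and hence strictly harder than termination.
This remains true for weakly normalizing orthogonal constructor systems.
As a consequence, no algorithm can even converge in the limit to a solution
whenever one exists. Moreover, we show that a left-linear overlay system has a
solution consisting of stable patterns, the kind generated by the synthesis
method of Gramlich and Schernhammer, if and only if it is outermost terminating.
\end{abstract}

\section{Introduction and Overview}

\emph{Forbidden patterns} \cite{wrs09} restrict term rewriting by listing term
shapes together with positions at, below or above which no step may be taken.
They subsume innermost, outermost and context-sensitive rewriting. Their purpose
is to remove the infinite computations of a term rewriting system (TRS) while
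keeping its results. For this to work, the right patterns have to be found first.

In \cite{gs10} Gramlich and Schernhammer proposed to generate the patterns
automatically, either during a termination proof with contextual dependency pairs
or in a loop that alternates between generating patterns and analyzing
termination. Termination alone is easy to achieve by forbidding everything. So,
as they point out, one usually also wants the restricted relation to have no new
normal forms. We call a set of patterns with both properties \emph{suitable}.
A suitable set proves weak normalization, and it turns every maximal sequence of
allowed steps into a computation of a normal form.

In this work we ask whether one can tell if there is anything to synthesize:
given a finite TRS, does it have a finite suitable set of forbidden patterns? To
our knowledge this \emph{synthesis problem} has not been studied before. One might
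expect it to be decidable where termination is, and otherwise to be about as hard
as termination. Both expectations turn out to be wrong.

For ground TRSs, termination \cite{hl78} as well as weak normalization and
confluence \cite{dt90} are decidable. In Section \ref{sec_ground} we show that the
synthesis problem for ground TRSs is nevertheless $\Sigma^0_1$-complete, even for
confluent and weakly normalizing ones. The reason is that patterns select positions
but not rules, which makes synthesis a game. On the positive side, a ground TRS that
has any suitable set, even an infinite one, has a finite one made of ground
patterns, and such a set can be found by exhaustive search.

Termination and weak normalization of arbitrary TRSs are $\Pi^0_2$-complete
\cite{egsz11}. In Section \ref{sec_general} we show that the synthesis problem is
$\Sigma^0_3$-complete, even for weakly normalizing orthogonal constructor systems.
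Hence an oracle for termination would not decide it. It also follows that no loop
of repeated guesses always settles on a suitable set when there is one, even if the
loop is never required to verify its guess.

Finally, in Section \ref{sec_stable} we consider the \emph{stable} patterns of
\cite{gs10}, which include all patterns produced by the on-the-fly method given
there. A left-linear overlay system has a suitable set of stable patterns exactly
if it is outermost terminating. For orthogonal systems this restricted
problem is $\Pi^0_2$-complete.

\section{Preliminaries}
\label{sec_prelim}

For standard notions of rewriting we refer to \cite{bn98}. Signatures and TRSs are
finite. Terms may contain variables unless they are called ground. We write
$Pos_{\mathcal F}(t)$ for the non-variable positions of $t$, and the \emph{height}
of $t$ is the maximal length of a position of $t$. A rule $l \to r$ \emph{overlaps}
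$t$ at $p \in Pos_{\mathcal F}(t)$ if $t|_p$ unifies with a renamed copy of $l$.
In an \emph{overlay system} no rule overlaps a left-hand side below the root.

A \emph{forbidden pattern} is a triple $\langle t, p, \lambda\rangle$ with
$p \in Pos(t)$ and $\lambda \in \{h, b, a\}$. It \emph{matches} $s$ at $o$ if
$s|_o$ is an instance of $t$. It then \emph{forbids} the position $o.p$ of $s$ if
$\lambda = h$, all positions $q > o.p$ if $\lambda = b$, and all positions
$q < o.p$ if $\lambda = a$. We call a pattern linear or ground if $t$ is, and its
height is that of $t$. Given a set $\Pi$ of patterns, a position is \emph{allowed}
if no pattern of $\Pi$ forbids it, and $\to_\Pi$ is rewriting at allowed positions.

\begin{definition}[suitable set, synthesis problem]
A set $\Pi$ of forbidden patterns \emph{preserves normal forms} of a TRS $\R$ if every
$\Pi$-normal form is a normal form of $\R$. It is \emph{suitable} for $\R$ if in
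addition $\to_\Pi$ terminates. The \emph{synthesis problem} is to decide whether a
given TRS has a finite suitable set.
\end{definition}

Thus $\Pi$ preserves normal forms if and only if every reducible term has an
allowed redex. The first part of the next lemma is the extraction lemma
\cite[Lemma 3]{gs10}.

\begin{lemma}
\label{lem_basic}
Let $\R$ be a TRS and $\Pi$ a possibly infinite set of forbidden patterns.
\begin{enumerate}
\item If $o.q$ is allowed in $s$, then $q$ is allowed in $s|_o$.
\item If $t_1, \ldots, t_n$ are $\Pi$-terminating, then every infinite
$\Pi$-reduction from $f(t_1, \ldots, t_n)$ contains a root step. The first root step
contracts a term $f(t_1', \ldots, t_n')$ with $t_i \to_\Pi^* t_i'$ for all $i$.
\item If all right-hand sides of $\R$ are ground and $\Pi$-terminating, then $\to_\Pi$
terminates.
\end{enumerate}
\end{lemma}
\begin{proof}
A match in $s|_o$ is also a match in $s$, which gives (1). By (1), allowed steps
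below the root are allowed steps of the arguments, which gives (2). For (3), take a
non-$\Pi$-terminating term of minimal size. By (2), an infinite $\Pi$-reduction from
it passes through a right-hand side, which is impossible.
\end{proof}

\begin{example}
\label{ex_coin}
Let $t_0 = f(c, g(d))$ and consider the ground TRS
\[
\begin{array}{lllll}
c \to 0 \qquad & d \to 0 & g(d) \to 1 \qquad & f(0,0) \to \bot \qquad & f(0,1) \to t_0\\
c \to 1 & g(0) \to 0 \qquad & & f(1,1) \to \bot & f(1,0) \to t_0 .
\end{array}
\]
Patterns have no influence on the result of $c$, because both rules apply at the same
position. They do control the result of $g(d)$, by choosing between the outer and the
inner redex. The set
\[
\{\langle t_0, 2, h\rangle,\ \langle t_0, 2.1, h\rangle,\
\langle f(0, g(d)), 2, h\rangle,\ \langle f(1, g(d)), 2.1, h\rangle\}
\]
waits for the result of $c$ and then makes $g(d)$ copy it. It preserves normal forms,
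so it is suitable by Lemma \ref{lem_basic}(3).
\end{example}

We use three classical facts, all with respect to many-one reductions (cf.\
\cite{post46,rogers67}). Post's correspondence problem is $\Sigma^0_1$-complete.
If $W_e$ denotes the set of inputs on which the $e$-th Turing machine halts, then
$\{e \mid W_e = \mathbb N\}$ is $\Pi^0_2$-complete, and
$\{e \mid \mathbb N \setminus W_e \text{ is finite}\}$ is $\Sigma^0_3$-complete.

\section{Synthesis for Ground Systems}
\label{sec_ground}

For a ground TRS only finitely many terms matter, namely those that can be reached
from subterms of the rules by allowed steps. This leads to a finite certificate for
the existence of a suitable set.

\begin{definition}[schedule]
A \emph{schedule} for a ground TRS consists of a finite set $S$ of ground terms, closed
under subterms and containing all left-hand sides, and of a set $A(s)$ of redex
positions for each $s \in S$, such that
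\begin{itemize}
\item[(S1)] $A(s) \neq \emptyset$ if $s$ is reducible,
\item[(S2)] $o.q \in A(s)$ implies $q \in A(s|_o)$, and
\item[(S3)] every step from $s \in S$ at a position in $A(s)$ leads to a term in $S$,
and these steps form an acyclic graph.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm_schedule}
For a ground TRS $\R$ the following are equivalent.
\begin{enumerate}
\item $\R$ has a possibly infinite suitable set of forbidden patterns.
\item $\R$ has a schedule.
\item $\R$ has a finite suitable set of ground $h$-patterns.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1) \Rightarrow (2)$: Let $\Pi$ be suitable and let $V$ be the set of all subterms of
left- and right-hand sides. Let $S$ be the set of terms reachable from $V$ by
$\to_\Pi^*$, and let $A(s)$ be the set of allowed redex positions of $s$. By K\"onig's
lemma $S$ is finite. Conditions (S1) and (S3) hold as $\Pi$ is suitable, and (S2) is
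Lemma \ref{lem_basic}(1).

Closure under subterms follows by induction on the length of the reduction from $V$.
Indeed, suppose that all subterms of $t$ are in $S$ and that $t \to_\Pi t'$ at position
$q$. If $o \geq q$, then $t'|_o \in V$. If $o$ is parallel to $q$, then
$t'|_o = t|_o$. If $o < q$, then $t|_o \to_\Pi t'|_o$ by Lemma \ref{lem_basic}(1).

$(2) \Rightarrow (3)$: Let $\Pi$ consist of all $\langle s, q, h\rangle$ where
$s \in S$ and $q$ is a redex position of $s$ outside $A(s)$. For an arbitrary term $t$
the set $N(t) = \{o \in Pos(t) \mid t|_o \notin S\}$ is closed under prefixes. We call
the minimal positions of $t$ outside $N(t)$ \emph{anchors}. As all left-hand sides are
in $S$, every redex position has the form $o.q$ for an anchor $o$. A pattern forbidding
$o.q$ has to match at or below $o$. So by (S2), $o.q$ is allowed if and only if
$q \in A(t|_o)$. By (S1), $\Pi$ preserves normal forms.

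A step $t \to_\Pi t'$ replaces the subterm at an anchor by another element of $S$, so
$N(t') \subseteq N(t)$. In an infinite $\Pi$-reduction this set, and with it the finite
set of anchors, would eventually be constant. The subterm at some anchor would then
undergo infinitely many steps, contradicting (S3).

$(3) \Rightarrow (1)$ is trivial.
\end{proof}

It is decidable whether given data form a schedule. Hence enumerating candidates is a
complete synthesis method for ground TRSs. We now show that one cannot know when to
give up the search.

The idea is to extend the copying of Example \ref{ex_coin} from one bit to a whole
word. The two arguments of a binary symbol $\f f$ act as stacks that check the two
sides of a correspondence problem. The difficulty is that a ground rule cannot see both
stack tops once the stacks are high, so no rule can synchronize them. Instead, each
stack operation gets a second rule, a \emph{challenge}, which aborts the stack and
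reports the attempted operation to the root. A challenge can be answered only if the two
stacks were moving in lockstep. Since patterns cannot exclude the challenge, they have
to enforce lockstep themselves.

Let $P$ be an instance of Post's problem, given by pairs $(w^1_j, w^2_j)$ of non-empty
words over $\Delta = \{\f A, \f B\}$, where $j \in I = \{1, \ldots, k\}$ and $k \geq 1$.
A \emph{label} is a pair $\alpha = (\pi, x)$ of a \emph{parity} $\pi \in \{0,1\}$ and a
\emph{letter} $x \in I \cup \Delta \cup \{*\}$. For $y \in I \cup \Delta$ we put
$(\pi, x) \cdot y = (1 - \pi, y)$. For words $z$ over $I \cup \Delta$ we define
$lab(\epsilon) = (0, *)$ and $lab(zy) = lab(z) \cdot y$.

\begin{definition}[the system $\R_P$]
The signature consists of a binary symbol $\f f$, unary symbols $\f A, \f B, \#$, and
constants $\bot$, $\f{ch}_\alpha$, $\f{ex}_\alpha$ and $\f{st}^i_{\alpha, j}$, for all
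labels $\alpha$, $i \in \{1, 2\}$ and $1 \leq j \leq k+1$. We also write
$\f{st}^i_{\alpha, k+2}$ for $\f{ex}_\alpha$, and $w[t]$ for $x_1(\cdots x_m(t) \cdots)$
if $w = x_1 \cdots x_m$. Let
\[
s_0 = \f f\bigl(\#(\f{st}^1_{lab(\epsilon), 1}),\ \#(\f{st}^2_{lab(\epsilon), 1})\bigr).
\]
With $\gamma$ ranging over the unary symbols, the rules of $\R_P$ are
\[
\begin{array}{lll}
\text{(skip)} & \f{st}^i_{\alpha, j} \to \f{st}^i_{\alpha, j+1} & j \leq k+1\\[3pt]
\text{(push)} & \gamma(\f{st}^i_{\alpha, j}) \to \gamma(w^i_j[\f{st}^i_{\alpha \cdot j, 1}]),
   \quad \gamma(\f{st}^i_{\alpha, j}) \to \f{ch}_{\alpha \cdot j} & j \in I\\[3pt]
\text{(pop)} & y(\f{st}^i_{\alpha, k+1}) \to \f{st}^i_{\alpha \cdot y, k+1},
   \quad y(\f{st}^i_{\alpha, k+1}) \to \f{ch}_{\alpha \cdot y} & y \in \Delta\\[3pt]
\text{(lift)} & \gamma(u) \to u & u \in \{\f{ch}_\alpha, \f{ex}_\alpha, \bot\}\\[3pt]
\text{(resign)} & \f{ch}_\alpha \to \bot, \quad \f{ex}_\alpha \to \bot & \\[3pt]
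\text{(answer)} & \f f(\f{ch}_\beta, \f{ex}_\alpha) \to \bot, \quad
   \f f(\f{ex}_\alpha, \f{ch}_\alpha) \to \bot & \alpha, \beta \text{ of different parity}\\[3pt]
\text{(accept)} & \f f(\#(\f{st}^1_{\alpha, k+1}), \#(\f{st}^2_{\alpha, k+1})) \to \bot
   & \text{letter of } \alpha \text{ in } \Delta\\[3pt]
\text{(restart)} & \f f(\bot, \bot) \to s_0 . &
\end{array}
\]
The second rule in (push) and in (pop) is called the \emph{challenge}.
\end{definition}

Only push and pop redexes have two reducts. Skipping lets the patterns choose the next
stack operation, in the same way as the inner redex of $g(d)$ did in Example
\ref{ex_coin}.

\begin{lemma}
\label{lem_bot}
Every ground term reduces to the normal form $\bot$ in $\R_P$. Moreover, $\R_P$ is weakly
normalizing and confluent.
\end{lemma}
\begin{proof}
Every constant reduces to $\bot$ by skipping and resigning, and $\gamma(\bot) \to \bot$.
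Furthermore,
\[
\f f(\bot, \bot) \to s_0 \to^* \f f(\f{ch}_{(1,1)}, \f{ex}_{(0,*)}) \to \bot ,
\]
using a challenge in the first argument of $s_0$ and skips and a lift in the second. The
first claim follows by induction on terms. In an arbitrary term every redex lies within
a maximal ground subterm. So replacing all maximal ground subterms by $\bot$ yields a
normal form of the term, and the result of this replacement is invariant under rewriting.
\end{proof}

We need some terminology for the intended computations. A \emph{stack} is a term
$\gamma_1(\cdots \gamma_r(\kappa) \cdots)$ with $r \geq 0$ and a constant $\kappa$, its
\emph{base}. The base $\f{st}^i_{\alpha, j}$ with $j \leq k+2$ is \emph{live with label
$\alpha$}. The bases $\f{ch}_\alpha$ and $\bot$ are \emph{dead}. A term $\f f(t_1, t_2)$
with stacks $t_1, t_2$ is \emph{answerable} if
\begin{itemize}
\item $t_1$ has base $\f{ch}_\beta$, and $t_2$ has a live base whose label differs from
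$\beta$ in parity, or
\item $t_1$ has a live base with label $\alpha$, and $t_2$ has base $\f{ch}_\alpha$.
\end{itemize}

An \emph{$i$-record} is a word $z = j_1 \cdots j_n\, y_1 \cdots y_m \in I^* \Delta^*$ such
that $w^i_{j_1} \cdots w^i_{j_n} = v\, y_m \cdots y_1$ for some word $v$, which we denote
by $con_i(z)$. It lists the operations performed on the $i$-th stack, and $con_i(z)$ is
the remaining content. Clearly, $P$ has a solution if and only if some non-empty word $z$
is both a $1$-record and a $2$-record with $con_1(z) = con_2(z) = \epsilon$. Such a word
ends in a letter of $\Delta$.

For an $i$-record $z$ let $T_i(z)$ consist of all stacks with base $\f{ex}_{lab(z)}$ and
of the stacks
\[
\#\bigl(con_i(z)[\f{st}^i_{lab(z), j}]\bigr) \qquad
\text{with } j \leq k+1, \text{ where } j = k+1 \text{ if } z \notin I^* .
\]
Skips and lifts do not leave $T_i(z)$. A push with index $y$, or a pop of the letter $y$,
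leads from $T_i(z)$ to $T_i(zy)$. The corresponding challenge leads to a stack with base
$\f{ch}_{lab(zy)}$.

The next lemma says that without a solution of $P$ no way of choosing positions can
guarantee a normal form.

\begin{lemma}
\label{lem_no}
If $P$ has no solution, then there is a set $U$ of reducible ground terms with
$s_0 \in U$ such that, for every $s \in U$ and every redex position $q$ of $s$, some step
at $q$ leads to a term in $U$. In particular, $\R_P$ has no suitable set.
\end{lemma}
\begin{proof}
Let $U = U_1 \cup U_2$, where both sets consist of terms $\f f(t_1, t_2)$ with stacks
$t_1, t_2$, and such a term is in
\begin{itemize}
\item $U_1$ if $t_1 \in T_1(z_1)$ and $t_2 \in T_2(z_2)$ for records with $z_1 = z_2$ or
$z_1 = z_2 y'$ for a letter $y'$,
\item $U_2$ if it has at least one dead base and is not answerable.
\end{itemize}
We have $s_0 \in U_1$, and all terms in $U$ are reducible by Lemma \ref{lem_bot}. Let
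$s \in U$. We distinguish 4 cases for the redex at $q$.

First, let $q = \epsilon$. If $s \in U_2$, only (restart) can apply, and it leads to $s_0$.
If $s \in U_1$, only (accept) can apply. Then $lab(z_1) = lab(z_2)$, so $z_1 = z_2$ by
parity. This word is non-empty and $con_1(z_1) = con_2(z_1) = \epsilon$, which is
impossible since $P$ has no solution.

Second, skips and lifts preserve both $U_1$ and $U_2$.

Third, resigning produces a base $\bot$ and hence a term in $U_2$.

Fourth, let the redex be a push with index $y$, or a pop of the letter $y$, in $t_i$. If
$s \in U_2$, the base of the other stack is dead. After the challenge both bases are dead,
so the result is in $U_2$. Now let $s \in U_1$. If $i = 1$ and $z_1 = z_2$, or if $i = 2$
and $z_1 = z_2 y$, we apply the first rule and stay in $U_1$. Otherwise we apply the
challenge. For $i = 1$ we have $z_1 = z_2 y'$, so $lab(z_1 y)$ and $lab(z_2)$ have the same
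parity. For $i = 2$ we have $z_1 = z_2$, or $z_1 = z_2 y'$ with $y' \neq y$, so
$lab(z_2 y) \neq lab(z_1)$. In both cases the result is not answerable and lies in $U_2$.

Finally, if $\Pi$ preserves normal forms, every term in $U$ has an allowed redex. This
gives an infinite $\Pi$-reduction from $s_0$.
\end{proof}

For the converse it is not enough to steer $s_0$ to $\bot$. The patterns also have to deal
with stacks that occur in isolation and with terms that encode nothing.

\begin{lemma}
\label{lem_yes}
If $P$ has a solution, then $\R_P$ has a finite suitable set.
\end{lemma}
\begin{proof}
Let $z$ be the common record of a solution, and let $M$ be the length of the word spelled
by that solution. Call the bases $\f{st}^i_{\alpha, j}$ with $j \leq k$ \emph{early}. Let
$\Pi_0$ consist of all patterns
\[
\langle \gamma_1(\cdots \gamma_{M+2}(\kappa) \cdots),\ 1^{M+1},\ h \rangle
\qquad \text{with } \kappa \text{ early}.
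\]
So $\Pi_0$ forbids exactly the push redexes of stacks with more than $M+1$ unary symbols.

Every stack is $\Pi_0$-terminating. As long as the base remains early, only skips and
pushes occur. Pushes increase the height, so there are finitely many, and they are
separated by at most $k$ skips. A base that is not early never becomes early again. From
then on every step removes a unary symbol, except for at most one skip and one resignation.

Let $X_0 = \{\bot\}$. Let $X_{n+1}$ be $X_n$ together with all terms $\f f(t_1, t_2)$,
for stacks $t_1, t_2$, that have a $\Pi_0$-allowed redex position at which every step
leads to $X_n$. For $s \in X_{n+1} \setminus X_n$ we fix such a position $p(s)$. Let
$X = \bigcup_n X_n$.

Every answerable term is in $X$: we skip the live base to $\f{ex}_\alpha$, lift both bases
up to $\f f$ and apply (answer). Each of these steps is allowed and is the only step at
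its position.

Next we show $s_0 \in X$. For each letter $y$ of $z$ in turn, first in the left stack and
then in the right one, we skip to the index $y$ if $y \in I$, or to $k+1$ if
$y \in \Delta$, and select the push or pop redex. It is $\Pi_0$-allowed by the choice of
$M$. The first rule continues the simulation of $z$. The challenge yields an answerable
term: when the left stack moves, the two labels had the same parity, and when the right
stack moves, its new label is that of the left stack. At the end (accept) applies.
Going backwards along this sequence, all its terms are in $X$.

Let $H$ be the set of terms other than $\bot$ that are reachable from $s_0$ by steps at the
positions $p(\cdot)$. Each such step decreases the least $n$ with $s \in X_n$, so $H$ is
finite. We put
\[
\Pi = \Pi_0 \cup \{\langle s, q, h\rangle \mid s \in H,\ q \in Pos(s),\ q \neq p(s)\}.
\]
Every right-hand side of $\R_P$ is a stack or $s_0$, and these terms are $\Pi$-terminating.
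By Lemma \ref{lem_basic}(3), $\to_\Pi$ terminates.

It remains to find an allowed redex in every reducible term $t$. Suppose first that
$t|_o = s \in H$ for some $o$. Terms in $H$ contain $\f f$ at the root only, and the
patterns of $\Pi_0$ do not contain $\f f$. So a pattern forbidding $o.p(s)$ would have to
match within $s$, where $p(s)$ is allowed. Hence $o.p(s)$ is allowed in $t$. If $t$ has no
subterm in $H$, only push redexes can be forbidden. A push redex properly contains a skip
redex, so every innermost redex of $t$ is allowed.
\end{proof}

\begin{theorem}
\label{thm_ground}
The synthesis problem for ground TRSs is $\Sigma^0_1$-complete. It is $\Sigma^0_1$-hard
already for confluent and weakly normalizing ground TRSs whose signature consists of
constants, three unary symbols and one binary symbol.
\end{theorem}
\begin{proof}
Membership follows from Theorem \ref{thm_schedule}. By Lemmas \ref{lem_bot}, \ref{lem_no}
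and \ref{lem_yes}, the map $P \mapsto \R_P$ is a reduction from Post's problem to the
stated subclass.
\end{proof}

Note that Lemma \ref{lem_no} does not depend on how positions are selected. So
undecidability persists for every more expressive pattern language that restricts
positions only. It also persists if, as in \cite{wrs09}, $\Pi$-normal forms are merely
required to be head-normal forms, because every term in $U$ reduces to a root redex.

\section{Synthesis for Arbitrary Systems}
\label{sec_general}

In an orthogonal system every redex has a single reduct, so the source of difficulty in
Section \ref{sec_ground} disappears. But now infinitely many terms may matter, and a finite
set of patterns sees only a bounded part of each.

\begin{example}
\label{ex_and}
Consider the rules $\f{and}(0, y) \to 0$ and $\f{id}(0) \to 0$, and let $t$ be a redex.
In $\f{and}(\f{id}^n(0), t)$ the second argument is not needed. In
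$\f{and}(\f{id}^n(\f s(0)), t)$ it contains all redexes, so one of them has to be allowed.
To postpone $t$ in the first term, a pattern must look $n$ levels into the first argument.
\end{example}

We build a system in which this situation arises for every $n$, but causes non-termination
only if a given Turing machine diverges on $n$. Let $\tau_e(n, m)$ be $1$ if machine $e$
halts on $n$ within $m$ steps, and $0$ otherwise. We write $\num n$ for $\f s^n(0)$.

From $e$ one can compute a primitive recursive definition of $\tau_e$, which we read as a
TRS $\mathcal P_e$ with constructors $0, \f s$ and defined symbols
$F_1, \ldots, F_r$, where $F_r = \f T$ denotes $\tau_e$. Each $F_i$ is defined either by one
rule $F_i(\vec x) \to t$, or by two rules $F_i(0, \vec y) \to t$ and
$F_i(\f s(x), \vec y) \to t'$. The right-hand sides are built from variables, constructors
and symbols $F_j$ with $j < i$, and in $t'$ also from the term $F_i(x, \vec y)$. The system
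$\mathcal P_e$ is orthogonal and terminating, and the normal form of $\f T(\num n, \num m)$
is $\num{\tau_e(n,m)}$.

\begin{definition}[the system $\R_e$]
$\R_e$ consists of $\mathcal P_e$ and the rules
\[
\begin{array}{r@{\;\to\;}l@{\qquad\quad}r@{\;\to\;}l}
\f{cp}(\f s(x), y, z) & \f{cp}(x, \f s(y), z) & \f{dn}(\f s(x)) & \f{id}(\f{dn}(x))\\
\f{cp}(0, y, z) & \f{if}(\f T(y, z), y, z) & \f{dn}(0) & 0\\
\f{if}(0, y, z) & \f{and}(\f{dn}(y), \f{cp}(y, 0, \f s(z))) & \f{id}(0) & 0\\
\multicolumn{2}{l}{} & \f{and}(0, y) & 0 .
\end{array}
\]
\end{definition}

This is an orthogonal constructor system. The term $\f{cp}(\num n, 0, \num m)$ copies
$\num n$ and tests whether the machine is still running after $m$ steps. If so, it calls
itself with $m+1$ in the second argument of $\f{and}$. That call is never needed, because
$\f{dn}(\num n)$ reduces to $0$, but it does so via $\f{id}^n(0)$. The copying ensures that
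from the second round on the argument of $\f{dn}$ is a numeral, whatever the start term was.

For $B \subseteq \mathbb N$ let $D_B$ be the set of all reducts of the terms $\f{dn}(\num n)$
with $n \in B$. These are the terms $\f{id}^j(\f{dn}(\num{n-j}))$ and $\f{id}^j(0)$ with
$j \leq n$. We put
\[
\Pi_B = \{\langle \f{and}(v, y), 2, h\rangle,\ \langle \f{and}(v, y), 2, b\rangle \mid v \in D_B\}.
\]
These patterns are linear, and $\Pi_B$ is finite if $B$ is.

\begin{lemma}
\label{lem_upper}
If $\mathbb N \setminus W_e \subseteq B$, then $\Pi_B$ is suitable for $\R_e$.
\end{lemma}
\begin{proof}
If no pattern matches in a reducible term, all its redexes are allowed. Otherwise consider
an outermost subterm $\f{and}(v, t)$ with $v \in D_B$. Its root and all positions of $v$ are
allowed. Either $v$ is reducible, or $v = 0$ and the subterm is a redex. Hence $\Pi_B$
preserves normal forms.

For termination we assign a number $\val t$ to every term. Variables have value $0$, the
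symbols of $\mathcal P_e$ denote their intended functions, and $\f{cp}, \f{if}, \f{dn},
\f{id}, \f{and}$ denote the constant function $0$. All rules are valid in this
interpretation, so rewriting preserves values.

Call a term \emph{good} if it is $\Pi_B$-terminating, and call a symbol good if it maps good
arguments to good terms. It suffices to show that all symbols are good. Patterns match only
at occurrences of $\f{and}$, so $\f s(t)$ is good if and only if $t$ is. In particular, the
constructors are good.

We repeatedly use Lemma \ref{lem_basic}(2) as follows. To show that $F(\vec t\,)$ with good
arguments is good, it suffices to show that $r\sigma$ is good for every root step
$l\sigma \to r\sigma$ where the arguments of $l\sigma$ are $\Pi_B$-reducts of $\vec t$. These
arguments are good and have the same values as $\vec t$. Since the arguments of $l$ are
variables, $0$ or $\f s(x)$, the terms substituted by $\sigma$ are good as well.

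It follows at once that $\f{id}$ and $\f{and}$ are good. The symbols $F_1, \ldots, F_r$ and
$\f{dn}$ are good, in this order, by induction on the value of the first argument. Indeed,
$r\sigma$ is built by good symbols from good terms and from recursive calls whose first
argument has a smaller value.

\emph{Claim: $\f{if}(\f T(\num n, t), \num n, t)$ is good for all $n$ and all good $t$.}
The arguments of this term are good. A root step is possible only if
$\tau_e(n, \val t) = 0$, and it yields
\[
u = \f{and}(\f{dn}(\num n), \f{cp}(\num n, 0, \f s(t')))
\qquad \text{with } t' \text{ good and } \val{t'} = \val t .
\]
Let $n \in B$. Until a root step turns $u$ into $0$, its first argument stays in $D_B$ and
its second argument cannot be reduced. So $u$ is good.

Let $n \notin B$. Then $n \in W_e$, so for large $\val t$ no root step is possible and the
claim holds. We proceed by downward induction on $\val t$. By the induction hypothesis,
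$\f{if}(\f T(\num n, t''), \num n, t'')$ is good for all good $t''$ of value $\val t + 1$. By
induction on $j \leq n$, all terms $\f{cp}(\num j, \num{n-j}, t'')$ with such $t''$ are then
good. Taking $j = n$ shows that both arguments of $u$ are good, and hence so is $u$. This
proves the claim.

By the claim and induction on $\val{t_1}$, the term $\f{cp}(t_1, \num j, t_3)$ is good for
all $j$ and all good $t_1, t_3$. The case $j = 0$ shows that the right-hand side of the
$\f{if}$-rule is good under good substitutions. So $\f{if}$ is good. Finally, $\f{cp}$ is good
by induction on the value of its first argument.
\end{proof}

Taking $B = \mathbb N$ shows that every $\R_e$ is weakly normalizing. The next lemma shows
that deep patterns cannot be avoided, even with non-linear patterns and all three flags.

\begin{lemma}
\label{lem_lower}
Let $n \notin W_e$ and $n \geq d \geq 1$. If $\Pi$ preserves normal forms of $\R_e$ and all
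its patterns have height at most $d$, then $\f{cp}(\num n, 0, 0)$ is not $\Pi$-terminating.
\end{lemma}
\begin{proof}
A \emph{core} is a term $\f{cp}(\num j, \num{n-j}, \num m)$ with $j \leq n$, or a term
$\f{if}(\theta, \num n, \num m)$ where $\theta$ is a reduct of $\f T(\num n, \num m)$. Since
$n \notin W_e$, the normal form of $\theta$ is $0$. So every core is reducible. A step from a
core yields a core or a term $\f{and}(\f{dn}(\num n), u)$ with a core $u$.

Let $E$ be the set of terms
\[
\f{and}(v_1, \f{and}(v_2, \ldots \f{and}(v_c, u) \ldots)) \qquad (c \geq 0)
\]
where $u$ is a core and each $v_i$ has the form $\f{id}^j(\f{dn}(\num{n-j}))$ with
$0 \leq j \leq d$. Let $w = \f{dn}(\num{n-d})$. The redexes of a term in $E$ are those of its
core and the subterms with root $\f{dn}$. Contracting any redex other than an occurrence of
$w$ leads to a term in $E$. As $\f{cp}(\num n, 0, 0) \in E$, it suffices to show that every
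$t \in E$ has an allowed redex other than an occurrence of $w$.

Let $\varphi$ be the map on terms that replaces all occurrences of $w$ by $\f s(0)$. The redex
positions of $\varphi(t)$ are exactly the redex positions of $t$ other than the occurrences of
$w$. So $\varphi(t)$ is reducible and has an allowed redex position $q$. Assume that $q$ is
forbidden in $t$ by a pattern $\langle t', p, \lambda \rangle$ with $t|_o = t'\sigma$. For each
of the three flags, $o \leq q$ or $q \leq o$.

Every occurrence of $w$ in $t$ lies in some $v_i = \f{id}^d(w)$. The position $q$ is parallel
to this $v_i$, so $o$ is not a position of $v_i$. Hence $o$ is parallel to the occurrence of
$w$, or at least $d+1$ levels above it. Since $t'$ has height at most $d$, all occurrences of
$w$ in $t'\sigma$ lie within the substituted terms. Therefore
\[
\varphi(t)|_o = t'\sigma' \qquad \text{where } x\sigma' = \varphi(x\sigma).
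\]
This also holds if $t'$ is not linear. So the same pattern forbids $q$ in $\varphi(t)$, which is
a contradiction.
\end{proof}

\begin{theorem}
\label{thm_general}
The synthesis problem is $\Sigma^0_3$-complete. It is $\Sigma^0_3$-hard already for weakly
normalizing orthogonal constructor systems. Both statements remain true if only linear $h$- and
$b$-patterns are admitted.
\end{theorem}
\begin{proof}
For finite $\Pi$ the relation $\to_\Pi$ is computable and finitely branching. It terminates if
and only if for every term there is a bound on the length of its $\Pi$-reductions, which is a
$\Pi^0_2$ condition. Preservation of normal forms is a $\Pi^0_1$ condition. So suitability is
$\Pi^0_2$, and the existence of a finite suitable set is $\Sigma^0_3$.

If $B = \mathbb N \setminus W_e$ is finite, then $\Pi_B$ is a finite suitable set of linear $h$-
and $b$-patterns for $\R_e$ by Lemma \ref{lem_upper}. If $B$ is infinite, then $\R_e$ has no
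finite suitable set by Lemma \ref{lem_lower}. Hence $e \mapsto \R_e$ is a reduction from the
cofiniteness problem.
\end{proof}

The two-phase method of \cite[Section 5]{gs10} keeps revising its set of patterns until
termination is proved. One might hope that some method of this kind always reaches a suitable set
eventually, and that only recognizing success is hard. Theorem \ref{thm_general} rules this out.

\begin{corollary}
\label{cor_limit}
No algorithm produces from each TRS a sequence $\Pi_0, \Pi_1, \ldots$ of finite sets of patterns
that becomes constant with a suitable value whenever the TRS has a finite suitable set. This holds
even if the inputs are restricted to weakly normalizing orthogonal constructor systems.
\end{corollary}
\begin{proof}
Assume there is such an algorithm. By starting with $\emptyset$ and repeating the latest set at
every computation step, we may assume that it produces an infinite sequence on every input. Then
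$\R_e$ has a finite suitable set if and only if
\[
\exists m\, \forall m' \geq m\; (\Pi_{m'} = \Pi_m)
\quad \text{and} \quad
\forall m\, \bigl(\Pi_m \text{ is suitable} \;\vee\; \exists m' \geq m\; (\Pi_{m'} \neq \Pi_m)\bigr).
\]
The first condition is $\Sigma^0_2$ and the second is $\Pi^0_2$. So the cofiniteness problem would
be in $\Pi^0_3$, contradicting its $\Sigma^0_3$-completeness.
\end{proof}

\section{Synthesis of Stable Patterns}
\label{sec_stable}

The context processor of \cite{gs10} uses only patterns whose matches survive the steps taken in
the surrounding term. For this reason, the synthesis method given there generalizes every generated
pattern until it is orthogonal to the rules. We recall the relevant notions.

\begin{definition}[stable and orthogonal patterns, \cite{gs10}]
A linear pattern $\langle t, p, \lambda\rangle$ with $\lambda \in \{h, b\}$ is \emph{orthogonal} to
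$\R$ if no rule overlaps $t$ at a position parallel to or strictly below $p$. It is \emph{stable} if
it is orthogonal, or if $\lambda = b$ and no rule overlaps $t$ at a position parallel to $p$.
\end{definition}

\begin{example}
\label{ex_stable}
The orthogonal system
\[
\f u \to \f{and}(\f v, \f u) \qquad\quad \f v \to 0 \qquad\quad \f{and}(0, y) \to 0
\]
has the suitable set $\{\langle \f{and}(\f v, \f u), 2, h\rangle, \langle \f{and}(0, \f u), 2, h\rangle\}$,
by Lemma \ref{lem_basic}(3). The first pattern is overlapped at position $1$. Generalizing it gives
$\langle \f{and}(x, \f u), 2, h\rangle$, which turns the reducible term $\f{and}(x, \f u)$ into a
$\Pi$-normal form.
\end{example}

No other choice of stable patterns works for this system either, as it is not outermost terminating.
This is a consequence of the following lemma, whose proof uses that normal forms are preserved also
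for terms with variables.

\begin{lemma}
\label{lem_outermost}
Let $\R$ be a left-linear overlay system and let $\Pi$ be a possibly infinite set of stable patterns
that preserves normal forms. Then every outermost redex of every term is allowed.
\end{lemma}
\begin{proof}
Assume that an outermost redex position $q$ of $s$ is forbidden by $\langle t, p, \lambda\rangle \in \Pi$.
Passing to a subterm, we may assume that the pattern matches at the root of $s$. So $q = p$ if
$\lambda = h$, and $q > p$ if $\lambda = b$. Let $l$ be a left-hand side matching $s|_q$. The set
\[
Q = Pos_{\mathcal F}(t) \;\cup\; \{o \mid o < q\} \;\cup\; \{q.o \mid o \in Pos_{\mathcal F}(l)\}
\]
is closed under prefixes. Let $s'$ be obtained from $s$ by keeping the symbols at the positions in $Q$
and replacing the remaining maximal subterms by fresh variables. As $t$ and $l$ are linear, $s'$ is an
instance of $t$ and $s'|_q$ is an instance of $l$. So $s'$ is reducible, and $q$ is forbidden in $s'$.

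Let $o \neq q$ be another redex position of $s'$. Since $s$ is an instance of $s'$, $o$ is a redex
position of $s$. It is not above $q$, because $q$ is outermost. It is not of the form $q.o'$ with
$o' \in Pos_{\mathcal F}(l)$, because $\R$ is an overlay system. Hence $o \in Pos_{\mathcal F}(t)$ and
$o \not\leq p$, and a rule overlaps $t$ at $o$. By stability, $\lambda = b$ and $o > p$. So $o$ is
forbidden in $s'$ too. Thus $s'$ is a reducible $\Pi$-normal form, which is a contradiction.
\end{proof}

\begin{theorem}
\label{thm_stable}
For a left-linear overlay system $\R$ the following are equivalent.
\begin{enumerate}
\item $\R$ has a possibly infinite suitable set of stable patterns.
\item $\R$ has a finite suitable set of orthogonal patterns.
\item $\R$ is outermost terminating.
\end{enumerate}
For weakly normalizing orthogonal constructor systems, deciding these conditions is $\Pi^0_2$-complete.
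\end{theorem}
\begin{proof}
$(2) \Rightarrow (1)$ is trivial, and $(1) \Rightarrow (3)$ follows from Lemma \ref{lem_outermost}.
For $(3) \Rightarrow (2)$, take the patterns $\langle l, \epsilon, b\rangle$ for all left-hand sides
$l$. They allow exactly the outermost redexes, and they are orthogonal because $\R$ is a left-linear
overlay system.

Outermost termination is a $\Pi^0_2$ condition, as in the proof of Theorem \ref{thm_general}. For
hardness we show that $\R_e$ is outermost terminating if and only if $W_e = \mathbb N$.

\textsc{if:} By Lemma \ref{lem_upper} the set $\Pi_\emptyset = \emptyset$ is suitable, so $\R_e$
terminates.

\textsc{only if:} Let $n \notin W_e$. Starting from $\f{cp}(\num n, 0, 0)$, always contract an outermost
redex of the core, as defined in the proof of Lemma \ref{lem_lower}. All symbols above the core are
occurrences of $\f{and}$ with first argument $\f{dn}(\num n)$, so no redex arises there. This gives an
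infinite outermost reduction.
\end{proof}

Hence, whenever the on-the-fly method of \cite{gs10} finds a suitable set for a left-linear overlay
system, the outermost patterns would have been suitable too. The overlay assumption cannot be dropped.
The system $f(a) \to f(a)$, $a \to b$ is not outermost terminating, but the single orthogonal pattern
$\langle f(x), \epsilon, h\rangle$ is suitable for it.

\section{Conclusion and Related Work}

We determined the degree of undecidability of finding forbidden patterns that enforce termination and
preserve normal forms. The problem is $\Sigma^0_1$-complete for ground systems and $\Sigma^0_3$-complete
in general. With stable patterns and left-linear overlay systems it coincides with outermost termination.
In the first case a complete search exists. In the last case one fixed guess is right whenever any guess
is. In general not even a converging sequence of guesses can be computed.

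Forbidden patterns were introduced in \cite{wrs09}, where their automatic generation was left as an open
task, and \cite{gs10} gave a first method for it. The criteria of \cite{wrs09,gs10} and the decision
procedure for loops of Thiemann et al.\ \cite{tsgs10} analyze a given set of patterns, whereas we quantify
over all sets. Classifying properties of TRSs in the arithmetical hierarchy follows Endrullis et al.\
\cite{egsz11}, who placed termination, weak normalization and confluence at the level $\Pi^0_2$.

The game behind Theorem \ref{thm_ground}, in which one player selects a position and the other a rule, is
the one that Muscholl, Schwentick and Segoufin \cite{mss06} study on strings, and which they show to be
undecidable in general. There the target is an arbitrary regular language that inspects the whole string.
L\"oding \cite{loeding06} proved several reachability questions for ground tree rewriting undecidable, also
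with regular sets of terms as part of the input. Using two branches of a term as stacks is familiar from
that setting. In our problem the only target is being a normal form. Synchronization therefore has to come
from the ground rules themselves, and the winning strategy has to be expressed by patterns that work in
every term. Punishing a deviation by a challenge is a known device in undecidability proofs for games, cf.\
the forcing technique of Jan\v{c}ar and Srba \cite{js08}.

For orthogonal systems, Kennaway \cite{kennaway89} and Antoy and Middeldorp \cite{am96} gave computable
normalizing strategies that contract one redex at a time. Lemma \ref{lem_lower} shows that finite sets of
forbidden patterns cannot replace such strategies, even when every term has a normal form.

Several questions remain open. The systems $\R_P$ have left-hand sides with two right-hand sides, and they
use a binary symbol. We do not know whether the synthesis problem is decidable for ground systems with
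pairwise distinct left-hand sides, or for ground systems with only constants and unary symbols. We have also
not determined the degree of the analogous problem for the canonical patterns of \cite{wrs09}. On the
practical side, Theorem \ref{thm_stable} shows that on left-linear overlay systems a synthesis method that
preserves normal forms can go beyond outermost rewriting only by producing patterns that are not stable.
Context processors that can handle patterns like those of Example \ref{ex_stable} would be a natural next step.

\end{document}
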